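# Tight Generalization Bounds for Noisy and Quantized SGD Beyond Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds of order $\sqrt T/n$ are known for stochastic gradient Langevin dynamics (SGLD) and its exponential family extensions. Their proofs do not reach stochastic rounding, bounded noise or Sign-SGD, where the relevant divergences are infinite. We determine the worst-case generalization error of mini-batch gradient methods under coordinatewise noise or quantization with a monotone likelihood ratio, a class containing all of these. The answer is a single formula in the Hellinger modulus of continuity of the noise. First, we prove it as an upper bound for every batch size, without convexity or smoothness. Second, we prove lower bounds that match up to polylogarithmic factors in the dimension, and up to absolute constants for large batches. Third, we show that the full-batch rate $\sqrt T/n$ holds exactly when the modulus is at most quadratic. Stochastic rounding has the rate $\sqrt T/n^{3/4}$ instead, which Hellinger stability provably cannot establish. Triangular dither restores the SGLD rate with the same worst-case variance.

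## 1 Introduction

Noise in the updates of a gradient method limits what it can learn about individual training points. For SGLD, this leads to generalization bounds of order $\sqrt T/n$ after $T$ steps on $n$ samples, even for non-convex losses (Mou et al., 2018; Li et al., 2020). Motivated by sign-based and quantized training, Banerjee et al. (2022) extended this rate to Exponential Family Langevin Dynamics (EFLD), where the gradient is the natural parameter of the noise.

EFLD contains smoothed substitutes for those methods, but not Sign-SGD itself (Bernstein et al., 2018), nor the stochastic rounding used in low-precision training (Gupta et al., 2015; Alistarh et al., 2017). The support of a quantizer moves with its input, so the Le Cam style divergence of Banerjee et al. can be infinite. This leaves open whether actual quantizers generalize like SGLD, and which property of the noise decides the matter. Appendix A discusses earlier work.

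In this paper we answer both questions. Let $h(\epsilon)$ be the largest squared Hellinger distance between the outputs of the noise at two inputs within distance $\epsilon$. Let $p$ be the dimension and $b$ the batch size, and let $L$ bound each coordinate of the discrepancy between two examples' gradients. With $m(k)=p\,h(L\sqrt k/b)$, the worst-case generalization error is, in the sense made precise by Theorem 1,

$$
\min\left\{1,\ \frac{\sqrt{Tb\,m(b)}}{n}+\frac{T\kappa}{n}\right\},\qquad \kappa=\max\{0\le k\le b: m(k)\ge k\}. \tag{1}
$$

The first term comes from weak correlations with all the examples. The second is memorization: $\kappa$ is the number of examples that one update can identify. For a noise scale or grid spacing $\alpha\gg L/\sqrt b$, the two terms are as follows, with constants omitted.

| Noise | $h(\epsilon)$ | First term of (1) | $\kappa$ |
|---|---|---|---|
| Gaussian, noisy sign, triangular dither | $(\epsilon/\alpha)^2$ | $(L/\alpha)\sqrt{pT}/n$ | $0$ if $\sqrt pL\ll\alpha b$; $b$ if $\sqrt pL\gg\alpha b$ |
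| Stochastic rounding, uniform noise | $\epsilon/\alpha$ | $(L/\alpha)^{1/2}b^{1/4}\sqrt{pT}/n$ | $\min\{b,\lfloor(pL/(\alpha b))^2\rfloor\}$ |
| Sign-SGD | $1$ | $b^{1/2}\sqrt{pT}/n$ | $\min\{b,p\}$ |

In Section 2, we bound generalization by what the updates reveal about their own mini-batches. In Section 3, we introduce monotone channels, state the upper and lower bounds, and draw consequences for the design of quantizers. All proofs are in the appendices.

## 2 Batch Posterior based Generalization

Let $S=(z_1,\dots,z_n)\sim D^n$. For a loss $\ell(w,z)\in[0,1]$, write $L_D$ and $L_S$ for the population and empirical losses, and $\operatorname{gen}=L_D(W)-L_S(W)$ for the generalization error of the output $W$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and

$$s=b/n,\qquad \lambda=\log(8npT).$$

### 2.1 Noisy Iterative Algorithms

A *channel* is a jointly measurable family of probability densities $(q_x)_{x\in\mathbb R}$ with respect to a $\sigma$-finite measure on $\mathbb R$. For $x\in\mathbb R^p$, $q_x$ denotes the product density. At step $t\le T$, the algorithm draws a fresh uniform $b$-subset $B_t\subseteq[n]$ and then

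$$
\xi_t\sim q_{x_t},\qquad x_t=\frac1b\sum_{i\in B_t}g_t(z_i). \tag{2}
$$

Here $g_t:\mathcal Z\to\mathbb R^p$ is any function determined by $t$ and $\xi_{1:t-1}$. The output $W$ is any randomized function of $\xi_{1:T}$. The standard case has $w_t=w_{t-1}-\rho_t\xi_t$, with $g_t(z)$ the gradient of a surrogate loss at $w_{t-1}$.

For a given channel and given $n,b,p,T,L$, let $\operatorname{GEN}$ be the supremum of $|\mathbb E\operatorname{gen}|$ over all distributions, losses and algorithms (2) with $\|g_t(z)-g_t(z')\|_\infty\le L$ for all $t,z,z'$.

### 2.2 Bounds based on Inclusion Probabilities

Fix $S$. Let $P$ be the law of $\xi_{1:T}$, and $P^{-i}$ its law when every batch is conditioned to avoid $i$. Define

$$\pi_{ti}=\mathbb P(i\in B_t\mid S,\xi_{1:t}).$$

**Proposition 1.** *Let $b\le n/2$. Then $|\mathbb E\operatorname{gen}|\le\frac2n\sum_i\mathbb E_S\operatorname{TV}(P,P^{-i})$. Further, for fixed $S$ and any sets $A_t\subseteq\{i:\pi_{ti}\ge s\}$ determined by $\xi_{1:t}$,*

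$$
\frac1n\sum_i\operatorname{TV}(P,P^{-i})\le\frac1n\mathbb E\sum_t\sum_{i\in A_t}\pi_{ti}+6\sqrt{\frac1n\mathbb E\sum_t\sum_{i\notin A_t}(\pi_{ti}-s)^2}. \tag{3}
$$

*Inequality (3) holds for any rule that draws $\xi_t$ given $(\xi_{1:t-1},B_t)$.*

**Remark 2.1.** The set $A_t$ will consist of the examples that update $t$ exposes. Their cost accumulates linearly in $T$, while the cost of all the others accumulates as $\sqrt T$.

## 3 Gradient Dynamics with Monotone Channels

### 3.1 Monotone Channels and the Hellinger Modulus

A channel is *monotone* if it has a monotone likelihood ratio (Karlin and Rubin, 1956):

$$
q_x(y)\,q_{x'}(y')\ge q_x(y')\,q_{x'}(y)\qquad\text{for } x\le x',\ y\le y'. \tag{4}
$$

Its output is then stochastically increasing in $x$. Condition (4) holds whenever $q_x(y)$ is a log-concave function of $y-x$.

For an interval $I$, let $\overline q_I$ and $\underline q_I$ be the essential supremum and infimum of the family $\{q_x:x\in I\}$. With suprema over closed intervals, define

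$$
h(\epsilon)=\sup_{|x-x'|\le\epsilon}\int(\sqrt{q_x}-\sqrt{q_{x'}})^2,\qquad
\omega(\epsilon)=\sup_{|I|\le\epsilon}\int\Big(\sqrt{\overline q_I}-\sqrt{\underline q_I}\Big)^2.
$$

Clearly $h\le\omega$. By the triangle inequality, for positive integers $k$,

$$
h(k\epsilon)\le k^2h(\epsilon),\qquad\omega(k\epsilon)\le k^2\omega(\epsilon). \tag{5}
$$

**Lemma 1.** *If the channel is monotone and $h(\epsilon)\le1/16$, then $\omega(\epsilon)\le25h(\epsilon)$. Any channel with $M$ output values has $\omega\le Mh$.*

**Example 3.1 (EFLD).** The channel $q_x(y)=\exp(xy/\alpha-\psi(x/\alpha))$ is monotone. If $\psi''\le c_2$, its Fisher information is at most $\mathcal I=c_2/\alpha^2$. Bounding the oscillation of $\sqrt{q_x}$ on $I$ by $\int_I|\partial_x\sqrt{q_x}|\,dx$ gives $\omega(\epsilon)\le\mathcal I\epsilon^2/4$.

**Example 3.2 (Stochastic rounding).** Here $q_x(y)=(1-|y-x|/\alpha)_+$ for $y\in\alpha\mathbb Z$. Since $\sum_y|\partial_xq_x(y)|=2/\alpha$, we have $\omega(\epsilon)\le2\epsilon/\alpha$. The inputs $0$ and $\epsilon$ show that $h(\epsilon)\ge\epsilon/\alpha$ for $\epsilon\le\alpha$.

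**Example 3.3 (Sign-SGD).** The map $x\mapsto\operatorname{sign}(x)\in\{-1,1\}$ is a monotone channel with $h(\epsilon)=\omega(\epsilon)=2$ for $\epsilon>0$.

### 3.2 Worst-Case Generalization Error

Define

$$
m(k)=p\,h\Big(\frac{L\sqrt k}{b}\Big),\qquad R=\frac{\sqrt{Tb\,m(b)}}n,\qquad\kappa(\theta)=\max\{k\in\{0,\dots,b\}:m(k)\ge\theta k\}.
$$

Let $\bar m,\bar R,\bar\kappa$ be the same quantities with $\omega$ in place of $h$.

**Theorem 1.** *Consider a monotone channel that has $h(L/\sqrt b)\le1/16$ or at most 25 output values. If $Tb\ge n$ and $R\ge n^{-1/2}$, then*

$$
c\min\left\{1,\ R+\frac{T\kappa(C\lambda)}n\right\}\ \le\ \operatorname{GEN}\ \le\ C\min\left\{1,\ \lambda R+\frac{T\kappa(c\lambda^{-3})}n\right\}.
$$

*If also $b\ge n/2$, then $c\min\{1,R\}\le\operatorname{GEN}\le C\min\{1,R\}$.*

**Remark 3.1.** Both sides are formula (1), with values of $m$ that differ by a factor $O(\lambda^4)$. For $p\ge n$ the theorem holds for every monotone channel. Indeed, $h(L/\sqrt b)>1/16$ then forces $R\ge1/4$, which makes the upper bounds trivial, and the lower bounds need only monotonicity.

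**Remark 3.2.** The remaining conditions ask for at least one epoch, and for an error no smaller than ordinary sampling fluctuations. The second cannot be dropped. For full-batch stochastic rounding, coupling two neighboring runs gives the bound $O(pTL/(\alpha n))=O(R^2\sqrt n)$, which beats $R$ exactly when $R\ll n^{-1/2}$.

Theorem 1 follows from Lemma 1 and the next three results. The two upper bounds hold for all channels.

**Theorem 2.** *For any channel and $b\le n/2$,*

$$
\operatorname{GEN}\le C\left(\lambda\bar R+\frac{T}{n}\,\bar\kappa\Big(\frac1{128\lambda^3}\Big)+\frac1{n^2}\right).
$$

**Theorem 3.** *Consider any channel, any $b\le n$ and any algorithm (2), with no bound on $g_t$. Let $(z_i')$ be an independent copy of $S$, and let $d_{tj}^2=\frac1b\sum_{i\in B_t}(g_{tj}(z_i)-g_{tj}(z_i'))^2$. Then*

$$
|\mathbb E\operatorname{gen}|\le C\sqrt{\frac1n\sum_{t=1}^T\sum_{j=1}^p\mathbb E\,\omega\big(d_{tj}/\sqrt b\big)}.
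$$

*In particular, $\operatorname{GEN}\le C\bar R$ when $b\ge n/2$.*

**Theorem 4.** *Consider any monotone channel.*

*(a) If $Tb\ge n$ and $R\ge n^{-1/2}$, then $\operatorname{GEN}\ge c\min\{1,R\}$. For $p\ge n$, this is attained with $g_t$ the gradient of one fixed linear surrogate.*

*(b) For all parameter values, $\operatorname{GEN}\ge c\min\{1,T\kappa(C\lambda)/n\}$.*

**Remark 3.3.** Like the bound of Banerjee et al., Theorem 3 depends on the gradient discrepancy along the trajectory. For full-batch stochastic rounding it has no explicit dependence on dimension:

$$
|\mathbb E\operatorname{gen}|\le\frac C{n^{3/4}}\sqrt{\frac1\alpha\sum_t\mathbb E\|d_t\|_1}. \tag{6}
$$

**Remark 3.4.** Stochastic rounding with $b\ll n^{2/3}$ has an abrupt transition. As $pL/(\alpha b)$ crosses a polylogarithmic window around $1$, the worst-case number of steps before overfitting falls from about $n^2/b^{3/2}$ to about $n$.

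The expected Hellinger stability used by Banerjee et al. cannot yield (6), however sharply it is estimated.

**Proposition 2.** *There is a one-dimensional quadratic surrogate for which full-batch stochastic rounding, run for $T=\lceil2n\log n\rceil$ steps with $n$ large, has the following properties. Resampling one example moves the law of $w_T$ by expected Hellinger distance at least $c$, while (6) is $O(n^{-1/4}\sqrt{\log n})$.*

### 3.3 Proof Sketches of Main Results

**Counting the exposed examples.** A typical group of $K$ examples moves each coordinate by about $L\sqrt K/b$, so it can transmit about $m(K)$ nats. When $m(K)\ll K$, this is too little to identify its members. The difficulty is that the exposed group is selected after the update is seen, and need not be typical. We therefore cover the sums of *all* $K$-subsets by $e^K$ small cubes and apply a maximal inequality in each. This bounds the posterior probabilities of all $K$-subsets at once. A factorial moment then shows that the exposed examples have total posterior mass at most $2(K-1)$.

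**Bounding the remaining examples.** Their inclusion probabilities are of order $s$. Their squared deviations therefore sum to about $s$ times the information in the update, and Proposition 1 gives Theorem 2.

**Large batches.** Theorem 3 conditions on a random half of the data. That half predicts each gradient coordinate to within $d_{tj}/\sqrt b$, whatever the algorithm has done so far.

**Lower bounds.** Both constructions place the mean gradient where the modulus is nearly attained. The first takes a majority vote over weakly informative features. The second activates about $\kappa$ examples per batch and recognizes them by correlation.

### 3.4 Consequences for Quantizer Design

**Corollary 1.** *Fix a monotone channel and $L>0$, and let $b=n$. Then $\operatorname{GEN}=O(\sqrt{pT}/n)$ uniformly in $n,p,T$ if and only if $h(\epsilon)=O(\epsilon^2)$. Moreover, every unbiased channel with variance at most $v$ has $h(\epsilon)\ge\epsilon^2/(4v+\epsilon^2)$.*

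At a given variance, Gaussian noise therefore has the best small-scale modulus up to a constant. A quantizer with three possible outcomes per input does equally well.

**Example 3.4 (Triangular dither).** Add two independent uniform variables on $[-\alpha/2,\alpha/2]$ to $x$, and round to the nearest grid point (Gray and Stockham, 1993). If $x/\alpha=k+u$ with $k\in\mathbb Z$ and $|u|\le1/2$, the outputs $\alpha(k-1),\alpha k,\alpha(k+1)$ have probabilities

$$\tfrac12(\tfrac12-u)^2,\qquad\tfrac34-u^2,\qquad\tfrac12(\tfrac12+u)^2.$$

This channel is monotone and unbiased. Its variance is $\alpha^2/4$, the worst-case variance of stochastic rounding. Its Fisher information is $\alpha^{-2}(4+4u^2/(\frac34-u^2))\le6/\alpha^2$, so $\omega(\epsilon)\le\frac32(\epsilon/\alpha)^2$. It thus obeys the SGLD formula at every batch size, even though its support moves with its input.

## 4 Conclusions

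The Hellinger modulus of a monotone channel governs both slow overfitting and memorization. Exponential families achieve the rate $\sqrt T/n$ because their modulus is quadratic. Ordinary stochastic rounding lacks this property, and one additional dither variable supplies it.

Our results concern the expected error of coordinatewise channels, so they do not cover scales computed from the current batch. The worst case allows outputs that depend on the whole trajectory. It also allows time-dependent surrogates, which Theorem 4 uses in part (b) and, for $p<n$, in part (a). The exact behavior inside the polylogarithmic transition window remains open.

## Appendix A Related Work

**Stability.** Mou et al. (2018), Li et al. (2020) and Banerjee et al. (2022) obtain the $\sqrt T/n$ rate in the first row of our table. In our notation, the last work requires $\alpha\gtrsim\sqrt pL$ in the worst case. For Gaussian noise, privacy analyses already permit $\alpha\gtrsim\sqrt pL/b$ (Abadi et al., 2016). Shin and Park (2026) study deterministic and stochastic rounding, mainly for smooth convex losses. They prove dimension-dependent stability bounds, and show that uniform stability fails for deterministically rounded gradient descent.

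**Information-theoretic bounds.** Pensia et al. (2018) applied the bound of Xu and Raginsky (2017) step by step. Wang et al. (2023) treat general additive noise. For uniform noise their KL and $\chi^2$ costs are infinite, and their total variation bound concerns a single pass. Issa et al. (2023) obtain a bound of order $\sqrt{pT/n}$ from maximal leakage, which uniform noise minimizes at fixed variance. Theorem 1 shows that the true full-batch worst case favors Gaussian noise polynomially. Luo et al. (2022) analyze a modified quantizer that rounds the difference from an exact subsample gradient. The proof of Theorem 3 combines our channel estimate with the supersample of Steinke and Zakynthinou (2020) and the random-subset conditioning of Negrea et al. (2019).

**Adaptive data analysis.** Feldman and Steinke (2018) developed leave-one-out bounds that adapt to variance. Blanc (2023) showed that subsampling alone suffices, with a bound that gives $\sqrt{Tb2^p}/n$ for Sign-SGD. Abbe et al. (2021) showed that sufficiently precise batch gradients allow samples to be extracted. Our lower bounds adapt the aggregation attacks of Dwork et al. (2015a) and Blum and Hardt (2015), and the correlation test used in tracing (Dwork et al., 2015b). The role of Hellinger continuity in non-regular estimation is classical (Ibragimov and Has'minskii, 1981).

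## Appendix B Analysis and Proofs for Batch Posteriors (Section 2)

**Proof of Proposition 1.** When the batches avoid $i$, the output is independent of $z_i$. Hence $L_D(W)-\ell(W,z_i)$ has mean zero for that run. This variable lies in $[-1,1]$, which gives the first claim.

For the second, fix $i$ and put $\delta_t=(\pi_{ti}-s)/(1-s)\in[-1,1]$. Under $P$ these are martingale differences, and Bayes' rule gives $dP^{-i}/dP=\prod_t(1-\delta_t)$. Write $u_t=\delta_t\mathbf 1\{i\in A_t\}\in[0,1]$ and $v_t=\delta_t-u_t$. Then

$$
\Big(1-\prod_t(1-\delta_t)\Big)_+\le\sum_tu_t+\Big(1-\prod_t(1-v_t)\Big)_+.
$$

Let $V^2=\sum_tv_t^2$. The last term is at most $(\sum_tv_t)_++2V$. This is trivial if $V>1/2$, and otherwise follows from $1-v\ge e^{-v-v^2}$ for $|v|\le1/2$.

Since $\mathbb E[v_t\mid\xi_{1:t-1}]\le0$, the sum $\sum_t v_t$ is at most its martingale part, whose second moment is at most $\mathbb EV^2$. Hence

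$$\operatorname{TV}(P,P^{-i})\le\mathbb E\sum_tu_t+3\sqrt{\mathbb EV^2}.$$

Now use $\delta_t\le\pi_{ti}$ and $\delta_t^2\le4(\pi_{ti}-s)^2$, average over $i$, and apply Jensen's inequality. ∎

## Appendix C Analysis and Proofs for the Upper Bounds (Section 3)

### C.1 Proof of Lemma 1

Let $I=[u,v]$ have length at most $\epsilon$. The total variation distance between any two of its output laws is at most $\tau=\sqrt{h(\epsilon)}\le1/4$. Let $y_0$ be a median of $q_u$. Each closed half-line ending at $y_0$ has probability at least $1/4$ under every $q_x$, $x\in I$. Its probabilities under two such laws therefore differ by a factor of at most $\gamma=1+4\tau$.

Take $x\le x'$ in $I$. Integrating (4) over $y'\ge y_0$ gives $q_{x'}\le\gamma q_x$ on $(-\infty,y_0]$. Integrating over $y\le y_0$ gives $q_x\le\gamma q_{x'}$ on $[y_0,\infty)$. Consequently,

$$\gamma^{-1}\min(q_u,q_v)\le q_x\le\gamma\max(q_u,q_v)\qquad(x\in I).$$

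The oscillation of $\sqrt{q_x}$ is thus at most $|\sqrt{q_u}-\sqrt{q_v}|+2\tau(\sqrt{q_u}+\sqrt{q_v})$, which has $L^2$ norm at most $5\tau$. For the second claim, each output value contributes at most $h$ to $\omega$. ∎

### C.2 Two Estimates for Product Channels

**Lemma 2.** *Let $\mathcal C\subset\mathbb R^p$ be an axis-parallel cube of side $\epsilon$, and let $\mu=p\,\omega(\epsilon)$.*

*(a) For $x^1,\dots,x^N\in\mathcal C$ and $r\ge2$, we have $\int\max_lq_{x^l}\le N^{1/r}e^{8r\mu}$.*

*(b) For a finitely supported random $x\in\mathcal C$, we have $\int\mathbb E[q_x^2]/\mathbb E[q_x]\le e^{30\mu}$, with $0/0=0$.*

**Proof.** Write $\omega=\omega(\epsilon)$, which we may assume finite.

(a) In one coordinate, set $\nu=\max(\underline q,e^{-1/r}\overline q)$, $Z=\int\nu$ and $\varrho=q_x/\nu\in[0,e^{1/r}]$. Taylor's theorem gives

$$\varrho^r\le1+r(\varrho-1)+\tfrac e2r^2(\varrho-1)^2\le1+r(\varrho-1)+8r^2(\sqrt\varrho-1)^2.$$

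Both $q_x$ and $\nu$ lie between the envelopes, so $\int\varrho^r\nu\le1-(r-1)(Z-1)+8r^2\omega$. Multiplying by $Z^{r-1}\le e^{(r-1)(Z-1)}$ yields

$$\int q_x^r(\nu/Z)^{1-r}\le e^{8r^2\omega}.$$

Let $\hat\nu$ be the product of the densities $\nu/Z$ over the coordinates. By Jensen's inequality,

$$\int\max_lq_{x^l}\le\Big(\sum_l\int q_{x^l}^r\hat\nu^{1-r}\Big)^{1/r}\le N^{1/r}e^{8r\mu}.$$

(b) In coordinate $j$, let $G_j=\{0<\overline q\le2\underline q\}$. Off $G_j$ we have $\overline q\le12(\sqrt{\overline q}-\sqrt{\underline q})^2$, so $\int_{G_j^c}\overline q\le12\omega$. For any two inputs in that coordinate,

$$
\int_{G_j}\frac{q_x^2}{q_{x'}}=\int_{G_j}\frac{(q_x-q_{x'})^2}{q_{x'}}+\int_{G_j}(2q_x-q_{x'})\le6\omega+1+12\omega.
$$

Consider outputs $y$ for which $\{j:y_j\notin G_j\}$ equals a given set $E$. Factor $q_x(y)=\phi_x\chi_x$, where $\phi_x$ contains the coordinates in $E$. Let $\overline\phi$ be the product of their upper envelopes. Where $\mathbb E\phi_x>0$, let $\tilde{\mathbb E}$ denote expectation over independent $x,x'$ whose law is reweighted in proportion to $\phi_x$. This law depends only on $y_E$. By Jensen's inequality,

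$$
\frac{\mathbb Eq_x^2}{\mathbb Eq_x}\le\overline\phi\,\frac{\tilde{\mathbb E}\chi_x^2}{\tilde{\mathbb E}\chi_x}\le\overline\phi\,\tilde{\mathbb E}\frac{\chi_x^2}{\chi_{x'}}.
$$

Integrating first over the coordinates outside $E$, and then over those in $E$, gives at most $(1+18\omega)^{p-|E|}(12\omega)^{|E|}$. The sum over $E$ is $(1+30\omega)^p$. ∎

### C.3 The Posterior after One Update

Fix $S$ and the past. Write $a_i=g_t(z_i)/b$ and $a_B=\sum_{i\in B}a_i$, so the $a_i$ lie in a cube of side $L/b$. Let $\Pi$ be the coordinatewise projection onto the cube of side $2L\sqrt{\lambda/b}$ centered at $\frac1n\sum_ig_t(z_i)$. Draw a uniform batch $B$ and then $\xi\sim q_{\Pi a_B}$, and let $\pi_i=\mathbb P(i\in B\mid\xi)$.

**Lemma 3.** *Suppose $1\le K\le b\le n/2$ and $128\lambda^3\bar m(K)\le K$. There is a set $A(\xi)\subseteq\{i:\pi_i\ge s\}$ with*

$$
\sum_{i\in A}\pi_i\le2(K-1),\qquad\mathbb E\sum_{i\notin A}(\pi_i-s)^2\le C\lambda^2s\,\bar m(b).
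$$

**Proof.** *Step 1: covering.* We claim that the vectors $a_I$ with $|I|=K$ are covered by at most $e^K$ cubes of side $3\lambda L\sqrt K/b$. For $K<\lambda$, one cube suffices.

Otherwise we use Maurey's empirical method (Pisier, 1981). Sample $K'=\lfloor K/\lambda\rfloor\ge K/(2\lambda)$ indices independently from $I$. By Hoeffding's inequality, with probability at least $1-2pe^{-2\lambda}>0$, the sum of their vectors multiplied by $K/K'$ is within

$$(L/b)K\sqrt{\lambda/K'}\le\lambda L\sqrt{2K}/b$$

of $a_I$ in every coordinate. There are at most $n^{K'}\le e^K$ such centers, which proves the claim.

Translation and $\Pi$ do not enlarge cubes. Apply Lemma 2(a) in each cube with $r=\lambda$, $N\le n^K$ and, by (5), $\mu\le16\lambda^2\bar m(K)$. For every $x\in\mathbb R^p$ this gives

$$
\int\max_{|I|=K}q_{\Pi(x+a_I)}\le e^K\cdot e^K\cdot e^{128\lambda^3\bar m(K)}\le e^{3K}. \tag{7}
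$$

*Step 2: exposed examples.* A batch containing $I$ is the disjoint union of $I$ and a set $B'$ of size $b-K$. Summing over all sets $B'$ of this size and using (7),

$$
\mathbb E\max_{|I|=K}\mathbb P(I\subseteq B\mid\xi)\le\binom nb^{-1}\sum_{B'}\int\max_{|I|=K}q_{\Pi(a_{B'}+a_I)}\le\frac{\binom n{b-K}}{\binom nb}e^{3K}\le(2e^3s)^K.
$$

Define

$$\rho(\xi)=\max\Big\{s,\ \max_{|I|=K}\mathbb P(I\subseteq B\mid\xi)^{1/K}\Big\},\qquad A=\{i:\pi_i>2\rho\}.$$

Jensen's inequality gives $\mathbb E\rho\le Cs$. For $N=|A\cap B|$,

$$
\mathbb E[(N-K+1)_+^K\mid\xi]\le\mathbb E[N(N-1)\cdots(N-K+1)\mid\xi]\le(|A|\rho)^K.
$$

Hence $\sum_{i\in A}\pi_i-K+1\le|A|\rho\le\frac12\sum_{i\in A}\pi_i$. This is the first conclusion.

*Step 3: remaining examples.* Let $\Psi=\sum_{i\notin A}(\pi_i-s)^2\le b$. Let $X(\xi)$ be the $\chi^2$-divergence of the posterior of $B$ from its prior. Lemma 2(b) and (5) give

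$$
\mathbb E(1+X)\le e^{30\mu},\qquad\mu:=p\,\omega\big(2L\sqrt{\lambda/b}\big)\le9\lambda\bar m(b). \tag{8}
$$

We bound $\Psi$ in two ways. First, the prior covariance of the indicator vector of $B$ has operator norm $s(1-s)n/(n-1)\le s$. Cauchy–Schwarz therefore gives $\Psi\le sX$.

Second, $\sum_i\pi_i=b$, so Maclaurin's inequality shows that the prior mean of $\prod_{i\in B}(\pi_i/s)$ is at most $1$. The variational formula for relative entropy then gives

$$\sum_i\pi_i\log(\pi_i/s)\le\operatorname{KL}(P_{B\mid\xi}\|P_B)\le\log(1+X).$$

Since $\pi\log(\pi/s)-\pi+s\ge(\pi-s)^2/(2\max\{\pi,s\})$, we obtain $\Psi\le4\rho\log(1+X)$.

If $\mu\le1/30$, the first bound and (8) give $\mathbb E\Psi\le Cs\mu$. Otherwise, Markov's inequality gives $\log(1+X)\le30\mu+\lambda$ except with probability $e^{-\lambda}\le1/n$. The second bound then gives

$$\mathbb E\Psi\le4(30\mu+\lambda)\mathbb E\rho+b/n\le Cs\lambda\mu.$$

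In both cases (8) finishes the proof. ∎

### C.4 Proof of Theorem 2

Write $\bar\kappa=\bar\kappa(1/(128\lambda^3))$. If $\bar\kappa=b$, use $\operatorname{TV}(P,P^{-i})\le Ts$ in Proposition 1. Otherwise $K=\bar\kappa+1$ satisfies the hypothesis of Lemma 3.

Fix $S$, and modify the run by applying the projection $\Pi$ at every step. By Hoeffding's (1963) inequality for sampling without replacement, it changes the input at a given step with probability at most $\beta=2pe^{-2\lambda}$. When the batch is conditioned to avoid $i$, this probability is at most $2\beta$. The modification thus changes $\operatorname{TV}(P,P^{-i})$ by at most $3T\beta\le n^{-2}$.

For the modified run, Lemma 3 bounds the right side of (3) by

$$\frac{2T\bar\kappa}n+C\sqrt{\frac{T\lambda^2s\,\bar m(b)}n}=\frac{2T\bar\kappa}n+C\lambda\bar R.$$

The first claim of Proposition 1, applied to the original run, gives the theorem. ∎

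### C.5 Proof of Theorem 3

**Lemma 4.** *Let $X$ be a real random variable and $Y\sim q_X$. For all $x_0\in\mathbb R$ and $\epsilon>0$,*

$$I(X;Y)\le C\,\omega(\epsilon)\,\mathbb E\big(1+|X-x_0|/\epsilon\big)^3.$$

**Proof.** Assume $\omega=\omega(\epsilon)<\infty$. Let $\overline q_l$ be the upper envelope on $I_l=[x_0+l\epsilon,x_0+(l+1)\epsilon]$. Put $\nu=\frac13\sum_{l\in\mathbb Z}2^{-|l|}\overline q_l$ and $Z=\int\nu<\infty$.

For $x\in I_k$, we have $q_x/\nu\le3\cdot2^{|k|}$ and $\|\sqrt{q_x}-\sqrt{\overline q_l}\|_2\le(|k-l|+1)\sqrt\omega$. By convexity, $\int(\sqrt{q_x}-\sqrt\nu)^2\le C(1+|k|)^2\omega$.

Now use $\log Z\le Z-1$ and the elementary inequality $r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2$. They give

$$\operatorname{KL}(q_x\|\nu/Z)\le\int\Big(q_x\log\frac{q_x}\nu-q_x+\nu\Big)\le C(1+|k|)^3\omega.$$

Finally, $I(X;Y)\le\mathbb E\operatorname{KL}(q_X\|\nu/Z)$. ∎

**Proof of Theorem 3.** Draw $2n$ independent examples $\tilde Z=(z_i^+,z_i^-)_{i\le n}$ and uniform signs $U_i$. Set $z_i=z_i^{U_i}$ and $z_i'=z_i^{-U_i}$. Let $J$ be a uniform subset of $[n]$, independent of these variables and of the run, and let $\mathcal F=\sigma(\tilde Z,J,U_J,B_{1:T})$. Then

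$$\mathbb E\operatorname{gen}=\mathbb E\,\frac2n\sum_{i\notin J}\big(\ell(W,z_i')-\ell(W,z_i)\big).$$

Given $\mathcal F$, and with $W$ replaced by any fixed $w$, this is a Rademacher sum with variance proxy at most $4/n$. The decoupling lemma of Xu and Raginsky (2017) says that dependence with mutual information $I$ shifts the mean of a $v$-sub-Gaussian statistic by at most $\sqrt{2vI}$. Together with the chain rule and the product form of the channel, it gives

$$
|\mathbb E\operatorname{gen}|^2\le\frac8nI(U;\xi_{1:T}\mid\mathcal F)\le\frac8n\sum_{t,j}I(x_{tj};\xi_{tj}\mid\mathcal F,\xi_{1:t-1}). \tag{9}
$$

Write $x_{tj}=\theta+\frac1b\sum_{i\in B_t}U_ie_i$. Here $\theta$ and the $e_i$ are determined by $(\tilde Z,B_t,\xi_{1:t-1})$, and $\sum_{i\in B_t}e_i^2=b\,d_{tj}^2/4$. If $d_{tj}=0$, the conditional information vanishes. Otherwise apply Lemma 4 conditionally, with

$$x_0=\theta+\frac2b\sum_{i\in B_t\cap J}U_ie_i,\qquad\epsilon=d_{tj}/\sqrt b.$$

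Both are determined by $(\mathcal F,\xi_{1:t-1})$. Take the full expectation and integrate over $J$ first. Given all the other variables, $x_{tj}-x_0$ is a Rademacher sum in the signs $1-2\cdot\mathbf 1\{i\in J\}$, with variance $\epsilon^2/4$. Its third absolute moment is at most $C\epsilon^3$. Each term in (9) is therefore at most $C\,\mathbb E\,\omega(d_{tj}/\sqrt b)$. ∎

## Appendix D Analysis and Proofs for the Lower Bounds (Section 3)

### D.1 A Monotone Test Statistic

**Lemma 5.** *Consider a monotone channel, an integer $k\ge1$, and $\eta=h(L\sqrt k/b)>0$. There exist $x_*\in\mathbb R$ and a nondecreasing $f:\mathbb R\to[-1,1]$ with the following property. Let $k'\in[k/4,16k]$ be an integer, let $\sigma_i$ be independent uniform signs, and let $\xi\sim q_x$ with $x=x_*+\frac L{2b}\sum_{i\le k'}\sigma_i$. Then, with $F(x)=\int fq_x$,*

$$
\mathbb E[\sigma_1f(\xi)]\ge c\eta/\sqrt k,\qquad\mathbb Ef(\xi)^2\le C\eta,\qquad\mathbb EF(x)^2\le C\eta^2.
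$$

**Proof.** Let $\epsilon=L\sqrt k/(4b)$. By (5), there are $u<v\le u+\epsilon$ with $\|\sqrt{q_u}-\sqrt{q_v}\|_2^2\ge\eta/32$. Set

$$x_*=\frac{u+v}2,\qquad f=\frac{q_v-q_u}{q_v+q_u}.$$

By (4), $f$ is nondecreasing where it is defined. Extend it monotonically to $\mathbb R$ with values in $[-1,1]$. Then $F$ is nondecreasing. With $\Delta=\int(q_v-q_u)^2/(q_v+q_u)\in[\eta/32,2\eta]$, we have

$$F(v)=-F(u)=\Delta/2,\qquad\int f^2q_u\le\Delta.$$

For any $x$, (5) gives $H_x:=\|\sqrt{q_x}-\sqrt{q_u}\|_2\le(1+|x-u|/\epsilon)\sqrt\eta$. The triangle and Cauchy–Schwarz inequalities give

$$\|f\sqrt{q_x}\|_2\le\sqrt\Delta+H_x,\qquad|F(x)-F(u)|\le H_x(2\sqrt\Delta+H_x).$$

The fourth moment of $|x-u|/\epsilon$ is bounded by an absolute constant, so the last two claims follow.

For the first, let $\zeta=\sum_{i\le k'}\sigma_i$. By symmetry,

$$
k'\,\mathbb E[\sigma_1f(\xi)]=\tfrac12\mathbb E\Big[|\zeta|\Big(F\big(x_*+\tfrac{L|\zeta|}{2b}\big)-F\big(x_*-\tfrac{L|\zeta|}{2b}\big)\Big)\Big].
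$$

The difference of the values of $F$ is nonnegative, and is at least $\Delta$ when $|\zeta|\ge\sqrt{k'}/2$. By Paley–Zygmund, that event has probability at least $3/16$. ∎

### D.2 Proof of Theorem 4(a)

Apply Lemma 5 with $k=k'=b$, so that $\eta=m(b)/p\le2$. The hypotheses say that $Ts\ge1$ and $pTs\eta=nR^2\ge1$.

**Construction.** We choose disjoint blocks in $[T]\times[p]$, each consisting of $\tau$ steps and $r$ coordinates.

- If $Ts\eta\le1$, take $\tau=T$ and $r=\lceil1/(Ts\eta)\rceil$.
- Otherwise, take $r=1$ and $\tau=\lceil1/(s\eta)\rceil$.

In both cases at least $\max\{1,pTs\eta/4\}$ blocks fit. If $p\ge n$, we instead take $\tau=T$ in the second case, which leaves at least $n$ blocks. Writing $G=r\tau\eta$, we always have $Gs\ge1$ and $\tau s\ge1/2$. Keep an odd number $N$ of blocks with $c\min\{n,nR^2\}\le N\le n$.

Let $D$ be uniform on $\{-1,1\}^N$. Put $g_{tj}(z)=x_*+Lz_l/2$ for $(t,j)$ in block $l$, and $g_{tj}=x_*$ elsewhere. When $\tau=T$, this is the gradient of a fixed linear function of $w$.

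**One feature.** Fix a block $l$. Let $X=\sum f(\xi_{tj})$, summed over the block, and let $\zeta=n^{-1/2}\sum_iz_{il}$. Lemma 5 gives $\mathbb E[\zeta X]\ge cG\sqrt s$.

Write $F_t$ for the common value of $F(x_{tj})$ in the block at step $t$. For $t\ne t'$, $\operatorname{Cov}(F_t,F_{t'})=\operatorname{Var}(\mathbb E[F_t\mid S])$. This is the variance of a U-statistic of order $b$, so it is at most $(b/n)\operatorname{Var}F_t\le Cs\eta^2$ (Hoeffding, 1948). Conditioning on the data and batches now gives

$$\operatorname{Var}X\le Cr\tau\eta+Cr^2\eta^2(\tau+\tau^2s)\le CG^2s.$$

Thus $\tilde X=(X-\mathbb EX)/(G\sqrt s)$ satisfies $\mathbb E\tilde X^2\le C$ and $\mathbb E[\zeta\tilde X]\ge c$. Clipping $\tilde X$ to $[-M,M]$ changes the last expectation by at most

$$M^{-1/2}\,\mathbb E\big[|\zeta||\tilde X|^{3/2}\big]\le CM^{-1/2},$$

by Hölder's inequality and $\mathbb E\zeta^4\le3$. Fix a large absolute constant $M$. Draw a sign $W_l$, independently for each block, whose conditional mean is the clipped value divided by $M$. Then $\mathbb E[\zeta W_l]\ge c$.

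Let $\mu_{il}=\mathbb E[z_{il}W_l\mid B_{1:T}]$. Monotonicity gives $\mu_{il}\ge0$, and Bessel's inequality gives $\sum_i\mu_{il}^2\le1$. By symmetry in $i$, $\sqrt n\,\mu_{1l}$ has mean at least $c$ and second moment at most $1$. Paley–Zygmund then shows that

$$\mu_l:=\min\{\mu_{1l},1/(2\sqrt n)\}\quad\text{satisfies}\quad\mathbb E\mu_l\ge c/\sqrt n.$$

**Majority vote.** Output $W=(W_l)_{l\le N}$ and take $\ell(W,z)=\mathbf 1\{\langle W,z\rangle<0\}$. Then $L_D(W)=1/2$, and $\mathbb E\operatorname{gen}$ is half the expected majority of the signs $z_{1l}W_l$. Given the batches, these signs are independent. Lowering their means to $\mu_l$ can only decrease the expected majority.

Give them means $\theta\mu_l$, for $0\le\theta\le1$. The expected majority vanishes at $\theta=0$, and its derivative in $\theta$ is

$$\sum_l\mu_l\,\mathbb P_\theta(\text{the other }N-1\text{ signs tie}).$$

Pair each tied configuration with its negative and apply the AM–GM inequality. Each tie probability is then at least its unbiased value times $\prod_l(1-\mu_l^2)^{1/2}$. Since $N\le n$, this is at least $c/\sqrt N$. Integrating over $\theta$ and averaging over the batches gives

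$$\mathbb E\operatorname{gen}\ge c\sqrt{N/n}\ge c\min\{1,R\}.\qquad∎$$

### D.3 Proof of Theorem 4(b)

Let $k=\kappa(C_1\lambda)$ for a large absolute constant $C_1$. We may assume $k\ge1$. Take $x_*$ and $f$ from Lemma 5.

An example consists of independent variables $\chi_t\sim\operatorname{Bernoulli}(k/b)$ and uniform $\sigma_t\in\{-1,1\}^p$, for $t\le T$. Set $g_{tj}(z)=x_*+L\chi_t\sigma_{tj}/2$. Say that step $t$ *flags* $z$ if

$$\sum_j\sigma_{tj}f(\xi_{tj})>2\Big(\lambda\sum_jf(\xi_{tj})^2\Big)^{1/2}.$$

The output is the trajectory, and the loss of $z$ is $1$ if no step flags it and $0$ otherwise. By Hoeffding's inequality, a fresh example is flagged with probability at most $Te^{-2\lambda}\le1/(64n^2)$.

With probability $k/n$, example $z_1$ lies in $B_t$ and has $\chi_t=1$. Given this, the number of batch members with $\chi_t=1$ is $k'=1+\operatorname{Binomial}(b-1,k/b)$. It has mean in $[k,k+1]$ and variance at most $k$. Markov's inequality gives $\mathbb P(k'>16k)\le1/8$. The event $k'<k/4$ is impossible for $k\le4$, and otherwise has probability at most $16/45$ by Chebyshev's inequality. So $k'\in[k/4,16k]$ with probability at least $1/2$.

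Given such a $k'$, the terms $\sigma_{tj}f(\xi_{tj})$ for $z_1$ are independent over $j$. By Lemma 5, their sum has mean at least $c\,m(k)/\sqrt k$ and variance at most $Cm(k)$. Also $\mathbb E\sum_jf(\xi_{tj})^2\le Cm(k)$. Since $m(k)\ge C_1\lambda k$, Chebyshev's and Markov's inequalities show that $z_1$ is flagged with probability at least $1/2$ when $C_1$ is large.

Each step therefore flags $z_1$ with probability at least $k/(4n)$. The steps use independent variables, so

$$\mathbb E\operatorname{gen}\ge1-e^{-Tk/(4n)}-\frac1{64n^2}\ge\frac1{10}\min\{1,Tk/n\}.\qquad∎$$

### D.4 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Let $z$ be a fair bit, and use the surrogate $(w-z)^2/2$ with $\alpha=1$. Start at $w_0=0$ and set $w_t=w_{t-1}-\xi_t/n$. Writing $\bar z$ for the sample mean, the integer $k_t=n(\bar z-w_t)$ decreases by one with probability $k_t/n$ and otherwise stays fixed. Hence $\mathbb P(w_T\ne\bar z\mid S)\le ne^{-T/n}\le1/n$.

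Resampling one example changes $\bar z$ with probability $1/2$, and the two laws of $w_T$ are then at total variation distance at least $1-2/n$. On the other hand, $d_{t1}\le1$, so (6) is at most $C\sqrt T/n^{3/4}$. ∎

**Proof of Corollary 1.** If $h(\epsilon)=O(\epsilon^2)$, then Lemma 1 and (5) give $\omega(\epsilon)=O(\epsilon^2)$, and Theorem 3 applies.

Conversely, suppose $\eta=h(L/\sqrt n)>0$, and take $pT=\lceil1/\eta\rceil\le3/\eta$. Theorem 4(a) gives $\operatorname{GEN}\ge c/\sqrt n$. The assumed bound then forces $\eta=O(1/n)$. Since $h$ is nondecreasing, $h(\epsilon)=O(\epsilon^2)$.

For the last claim, unbiasedness and Cauchy–Schwarz give

$$\epsilon=\int(y-\epsilon/2)(q_\epsilon-q_0)\le\sqrt{h(\epsilon)\,(4v+\epsilon^2)}.\qquad∎$$

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang (2016). Deep learning with differential privacy. *CCS*.
- Abbe, Kamath, Malach, Sandon, Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
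- Alistarh, Grubic, Li, Tomioka, Vojnovic (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Banerjee, Chen, Li, Zhou (2022). Stability based generalization bounds for exponential family Langevin dynamics. arXiv:2201.03064.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. *ICML*.
- Blanc (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.
- Blum, Hardt (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015a). Preserving statistical validity in adaptive data analysis. *STOC*.
- Dwork, Smith, Steinke, Ullman, Vadhan (2015b). Robust traceability from trace amounts. *FOCS*.
- Feldman, Steinke (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
- Gray, Stockham (1993). Dithered quantizers. *IEEE Trans. Inf. Theory*.
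- Gupta, Agrawal, Gopalakrishnan, Narayanan (2015). Deep learning with limited numerical precision. *ICML*.
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Ibragimov, Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Issa, Esposito, Gastpar (2023). Generalization error bounds for noisy, iterative algorithms via maximal leakage. arXiv:2302.14518.
- Karlin, Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.*
- Li, Luo, Qiao (2020). On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*.
- Luo, Luo, Li (2022). Generalization bounds for gradient methods via discrete and continuous prior. arXiv:2205.13799.
- Mou, Wang, Zhai, Zheng (2018). Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*.
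- Negrea, Haghifam, Dziugaite, Khisti, Roy (2019). Information-theoretic generalization bounds for SGLD via data-dependent estimates. arXiv:1911.02151.
- Pensia, Jog, Loh (2018). Generalization error bounds for noisy, iterative algorithms. arXiv:1801.04295.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Shin, Park (2026). Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.
- Steinke, Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Wang, Gao, Calmon (2023). Generalization bounds for noisy iterative algorithms using properties of additive noise channels. arXiv:2102.02976.
- Xu, Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
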